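\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,lined]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Sharp Exponent of Model Order Selection for\\ One-Dimensional Gaussian Mixture Models}
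\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, to leading exponential order and for any number of components, how many samples are needed to identify the order of a unit-variance Gaussian location mixture on the line. Suppose that there are at most $k$ components, with separation at least $\Delta$ and weights at least $w$, where $w\le 1/(2k)$. The minimax sample size at confidence $1-\delta$ is
\[
 N(k,\Delta)^{1+o(1)}\,\frac{\log(1/\delta)}{w^2},
 \qquad
 N(k,\Delta)=\prod_{j=1}^{k-1}\coth^2\Bigl(\frac{j\Delta^2}{16}\Bigr),
\]
as $\Delta\to0$, uniformly in $k$, $w$ and $\delta\le1/8$. Liu and Zhang found the power $\Delta^{-(4k-4)}$ for fixed $k$. Gassiat and Naulet found the rate $(\sqrt k\Delta)^{-(4k-4)}$ up to a factor $e^{O(k)}$ when $k\Delta^2\le1$. We remove the restriction on $k\Delta^2$, and we reduce the gap to $e^{o(k)}$ whenever $\log(1/\Delta)=o(k)$. For large $k$ the factor $N$ saturates at $e^{4\pi^2/\Delta^2}$, up to powers of $\Delta$. The upper bound is attained by a Fourier thresholding rule that is given none of $k$, $w$, $\Delta$ or the range of the means. The lower bound uses a new hard instance, since a single tight cluster turns out to be exponentially easier than the worst case.
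\end{abstract}

\medskip
\noindent\textbf{Keywords:} Gaussian mixture models; order estimation; sample complexity; resolution limit; Gaussian kernel matrices; quadrature.

\section{Introduction}
A Gaussian mixture model (GMM) describes a population made of several groups, each of which is normally distributed. In its simplest form the groups live on the line and share a known variance, which we scale to one. An observation then has the law
\begin{equation}\label{eqn:model}
 P=\sum_{i=1}^{k}w_i\,\mathcal N(\mu_i,1),\qquad w_i>0,\quad \sum_{i=1}^k w_i=1,
\end{equation}
with distinct means $\mu_i$. The number of components is the model order, written $\ord(P)$.

When the order, or a bound on it, is given, parameter estimation is well understood. Heinrich and Kahn \cite{HK} and Wu and Yang \cite{WY} obtained the optimal rates for the mixing distribution in Wasserstein distance. Regev and Vijayaraghavan \cite{RV} showed that, in high dimension, polynomially many samples suffice to learn the means once their separation is of order $\sqrt{\log k}$, and not before. Qiao et al.\ \cite{Qiao} treated low dimensions, where the corresponding scale on the line is $1/\sqrt{\log k}$.

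The order itself can be estimated consistently by penalized likelihood \cite{Keribin}, or from the rank of Hankel and Toeplitz moment matrices \cite{Lindsay,DG}. Guarantees that hold uniformly over a class of mixtures are more recent, and require a lower bound $\Delta$ on the separation and a lower bound $w$ on the weights. For fixed $k$ and bounded means, Liu and Zhang \cite{LZ} proved that $\Omega(\Delta^{-(4k-4)})$ samples are needed to tell order $k$ from order $k-1$, and that an oracle Fourier test succeeds with $O(w^{-2}\Delta^{-(4k-4)}\log(1/\delta))$ samples. They studied the multivariate problem in \cite{LZ2}. The strongest result known to us is due to Gassiat and Naulet \cite{GN}. In every dimension, and assuming $k\Delta^2\le1$, they showed that the best error probability lies between
\begin{equation}\label{eqn:GN}
 \exp\bigl(-nw^2(C\sqrt k\Delta)^{4k-4}\bigr)
 \quad\text{and}\quad
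 \exp\bigl(-nw^2(c\sqrt k\Delta)^{4k-4}\bigr),
\end{equation}
up to numerical prefactors and once $n$ exceeds a dimension-dependent threshold. Here $c<C$ are absolute constants. They also removed the bound on the means and the oracle choice of threshold.

These results leave two questions open. The constants in \eqref{eqn:GN} are raised to the power $4k-4$, so the sample size is known only up to a factor $e^{O(k)}$. When $k\Delta^2$ is of order one, this factor is as large as the answer. Moreover, the range $k\Delta^2>1$ is not covered, although it contains every fixed separation once $k$ is large. We address both questions on the line.

\subsection{Problem Setting and Main Contributions}
For $k\ge2$, $0<w\le1/k$ and $\Delta>0$, let $\cM(k,w,\Delta)$ be the class of mixtures of the form \eqref{eqn:model} with at most $k$ components, all weights at least $w$, and means at mutual distance at least $\Delta$. The means may lie anywhere in $\R$. The \emph{sample complexity} $n^*=n^*(k,w,\Delta,\delta)$ is the least $n$ for which some estimator $\widehat k$, based on $n$ i.i.d.\ observations, satisfies
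\[
 \sup_{P\in\cM(k,w,\Delta)}\mathbb P_P\bigl(\widehat k\ne\ord(P)\bigr)\le\delta .
\]
We show that $n^*$ is governed by
\begin{equation}\label{eqn:N}
 N(k,\Delta)=\prod_{j=1}^{k-1}\coth^2\Bigl(\frac{j\Delta^2}{16}\Bigr).
\end{equation}
To describe the error terms for $0<\Delta\le1$, put
\[
 \kappa=\min\{k,\Delta^{-2}\},\qquad
 \ell=\log\frac{e}{\kappa\Delta^2},\qquad
 k_0=\Bigl\lceil\frac{32}{\Delta^{2}}\log\frac e\Delta\Bigr\rceil,\qquad
 v=1-(k-1)w,
\]
and
\[
 \cE(k,\Delta)=
 \begin{cases}
 \min\{\kappa,\ \kappa^{1/3}\ell^{2/3}\},& k<k_0,\\
 \log(2\kappa),& k\ge k_0 .
 \end{cases}
\]
Note that $\kappa,\ell\ge1$ and $v\ge1/k$, and that $v\ge1/2$ if $w\le1/(2k)$. For comparison with $\cE$, we have $\log N(k,\Delta)\ge\kappa\ell$ by Lemma~\ref{lem:N}.

\begin{theorem}[Sample complexity of order selection]\label{thm:main}
There is an absolute constant $C$ such that, for all $k\ge2$, $0<w\le1/k$, $0<\Delta\le1$ and $0<\delta\le1/8$,
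\[
 v\,e^{-C\cE(k,\Delta)}\,N(k,\Delta)\,\frac{\log(1/\delta)}{w^2}
 \ \le\ n^*\ \le\
 C\kappa^5\,N(k,\Delta)\,\frac{\log(1/\delta)}{w^2}.
\]
\end{theorem}

For fixed $k$ this gives back the rate of \cite{LZ}. The new content is as follows.
\begin{itemize}
\item \emph{The sharp constant for small $k\Delta^2$.} If $k\to\infty$, $k\Delta^2\to0$ and $\log(1/\Delta)=o(k)$, then
\[
 n^*=\Bigl(\frac{4\sqrt e+o(1)}{\sqrt k\,\Delta}\Bigr)^{4k-4}\frac{\log(1/\delta)}{w^2}.
\]
In this range, the constant left undetermined in \eqref{eqn:GN} equals $1/(4\sqrt e)$ on the line.

\item \emph{The exponent for all larger $k\Delta^2$.} If $k\Delta^2$ is bounded below and $w\le1/(2k)$, then
\begin{equation}\label{eqn:I}
 \log\frac{n^*w^2}{\log(1/\delta)}=\frac{I(k\Delta^2)}{\Delta^2}+O(\Delta^{-2/3}),
 \qquad I(x)=2\int_0^x\log\coth\frac t{16}\,dt .
\end{equation}
The function $I$ increases to $I(\infty)=4\pi^2$. For $k\ge k_0$ our two bounds differ only by a polynomial in $1/\Delta$. Inverting these formulas gives the resolution limit with its exact constant (Corollary~\ref{cor:resolution}).

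\item \emph{The shape of the hard instance.} Our lower bound surrounds a cluster of equally spaced means by a few distant components that are common to both hypotheses. Such components are necessary: in the range of the first item, any pair of hypotheses confined to a window of length $O(k\Delta)$ is easier by a factor of at least $(4-o(1))^k$ (Proposition~\ref{prop:cluster}).
\end{itemize}

The work closest to ours is \cite{GN}. Counting the large eigenvalues of a matrix of characteristic-function values is the method of \cite{LZ}, with roots in \cite{DG}. Weighting the frequencies by a Gaussian, so that the spectrum becomes that of a Gaussian kernel matrix, is the method of \cite{GN}. On the side of the upper bound, we add the choice of the critical Gaussian width and an estimate of the smallest eigenvalue that has the exact exponent. The lower bounds of \cite{LZ,GN} match moments. Ours replaces moment matching by a quadrature rule designed for the Gaussian kernel. Unlike the results of \cite{GN}, ours are confined to dimension one.

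\subsection{Paper Organization and Notations}
Section~\ref{sec:lower} constructs the hard instance and states the lower bound. Section~\ref{sec:upper} presents the estimator and the upper bound. Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:lower} and~\ref{thm:upper}. Section~\ref{sec:consequences} derives the asymptotic consequences, and Section~\ref{sec:limits} lists what remains open. The proofs are in Appendix~\ref{sec:proofs}.

We write $\varphi$ for the standard normal density and $\iota$ for the imaginary unit. The densities of $P$ and $Q$ are $p$ and $q$, and $\chi^2(Q\|P)=\int(p-q)^2/p$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Empty products equal one, and $N(\infty,\Delta)$ is the infinite product in \eqref{eqn:N}. We abbreviate
\[
 \sh(\xi)=2\sinh(\xi/2),\qquad\text{so that }\sh'(0)=1 .
\]

\section{Lower Bounds on the Sample Complexity of Order Selection}\label{sec:lower}
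We construct two members of $\cM(k,w,\Delta)$, of orders $k$ and $k-1$, whose $\chi^2$-divergence is about $w^2/N(k,\Delta)$. We first make the difference of the densities small. We then make the densities themselves large wherever this difference is concentrated.

\subsection{A Quadrature Rule Adapted to the Gaussian Kernel}\label{sec:quadrature}
Fix an integer $m=r+1\ge2$, a spacing $0<d\le2$ and positive weights $\omega_0,\dots,\omega_r$. Set
\[
 \tau=\frac{d^2}4,\qquad A=\frac{r\tau}2,\qquad u_i=-A+i\tau,\qquad i_0=\lfloor r/2\rfloor .
\]
A point $\xi$ in these coordinates corresponds to the mean $4\xi/d$, so $u_0,\dots,u_r$ correspond to $m$ means with spacing $d$. Define
\[
 \Omega(\xi)=\prod_{i=0}^r\sh(\xi-u_i),\qquad
 \gamma_i=\frac{e^{u_i^2/\tau}}{\omega_i\,\Omega'(u_i)^2},\qquad
 S(\xi)=\sum_{i=0}^r\frac{\gamma_i}{\sh(\xi-u_i)} .
\]
On each interval $(u_{j-1},u_j)$, $1\le j\le r$, the function $S$ has negative derivative and runs from $+\infty$ to $-\infty$. Let $b_j$ be its zero there. The entire function
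\[
 F(\xi)=e^{-\xi^2/\tau}\,\Omega(\xi)^2S(\xi)
\]
vanishes at every $u_i$ and $b_j$, with $F'(u_i)=1/\omega_i$ and $F'(b_j)<0$. We put $\omega_j'=-1/F'(b_j)>0$ and compare the measures
\[
 \nu=\sum_{i=0}^r\omega_i\,\delta_{4u_i/d},\qquad
 \nu'=\sum_{j=1}^r\omega'_j\,\delta_{4b_j/d}.
\]
The weights of $\nu-\nu'$ are the residues of $1/F$. As for classical Gaussian quadrature \cite{GV}, the error of the rule is therefore a contour integral. The next lemma supplies a contour on which this integral can be bounded with the correct exponent. In the language of \cite{GS}, the contour bounds the quadrature domain of a uniform measure on a segment.

\begin{lemma}\label{lem:oval}
Let $A>0$ and $\Gamma_A=\{x+\iota y:\ \cosh x=e^A\cos y,\ |y|<\pi/2\}$. Then $\Gamma_A$ is a smooth convex curve surrounding $[-A,A]$, and every $\xi\in\Gamma_A$ satisfies
\begin{gather}
 Ae^{-2A}\le|\sh(\xi-u)|^2\le4Ae^{2A}\qquad(-A\le u\le A),\label{eqn:oval-size}\\
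 \int_{-A}^A\log|\sh(\xi-u)|^2\,du=|\xi|^2+\int_0^{2A}\log\sh(t)\,dt.\label{eqn:oval-potential}
\end{gather}
\end{lemma}

\begin{proposition}[Error of the rule]\label{prop:quadrature}
There is a probability measure $\eta$ supported on $\{z\in\R:|z|\le rd/2+\min(2\sqrt r,4/d)\}$ such that, pointwise on $\R$,
\[
 |(\nu-\nu')*\varphi|\le\varepsilon\,(\eta*\varphi),
 \qquad\text{where }\ \varepsilon=\frac{84\,m^3e^{11A}\,\omega_{i_0}}{\sqrt{N(m,d)}} .
\]
\end{proposition}

To use $\nu'$ inside $\cM(k,w,\Delta)$, we must also control its separation and its weights. Two choices of the $\omega_i$ will be enough. The spacing statement in the first is an analogue of a known property of the zeros of Hahn polynomials \cite{Levit}.

\begin{proposition}[Separation and weights of the rule]\label{prop:admissible}
Suppose that $\omega_{i_0}=\alpha$ and $\omega_i=\beta$ for $i\ne i_0$, and let $M=10r^3e^A$.
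\begin{enumerate}
\item[(a)] If $\alpha=\beta$, the atoms of $\nu'$ are $d$-separated and $\omega_j'\ge\beta$ for all $j$.
\item[(b)] If $\beta\ge M\alpha$, the atoms of $\nu'$ are $(1-\frac1{10r})d$-separated and $\omega'_j\ge\beta/2$ for all $j$.
\end{enumerate}
\end{proposition}

\subsection{A Minimax Lower Bound for \texorpdfstring{$k$}{k}-Component GMMs}
The measure $\eta$ reaches beyond the cluster by as much as $4\sqrt\kappa$. At that distance the density of the cluster is exponentially small in $\kappa$, which would inflate the $\chi^2$-divergence. We therefore place $J$ \emph{guard components} on each side of the cluster, the same under both hypotheses.

\begin{proposition}\label{prop:pair}
Let $k\ge2$, $0<w\le1/k$ and $0<\Delta\le1$. Let $m\ge2$ and $0\le J\le\sqrt\kappa$ be integers with $m+2J\le k$. There are $P,Q\in\cM(k,w,\Delta)$, of orders $k$ and $k-1$ and with all means at most $k\Delta+4\sqrt\kappa$ in absolute value, such that
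\[
 \chi^2(Q\|P)\le C(m+2J)^{13}\exp\Bigl(12m\Delta^2+\frac{64\kappa}{(J+1)^2}\Bigr)\frac{w^2}{v\,N(m,\Delta)} .
\]
\end{proposition}

Each guard is taken out of the cluster, at a cost of $O(\ell)$ in $\log N$. Balancing $J\ell$ against $\kappa/J^2$ produces the term $\kappa^{1/3}\ell^{2/3}$ in $\cE$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $k\ge2$, $0<w\le1/k$ and $0<\Delta\le1$. The pair in Proposition~\ref{prop:pair} can be chosen so that
\[
 \chi^2(Q\|P)\le\frac{e^{C\cE(k,\Delta)}\,w^2}{v\,N(k,\Delta)} .
\]
Consequently, if a test between $P^{\otimes n}$ and $Q^{\otimes n}$ has both error probabilities at most $\delta\le1/8$, then
\[
 n\ge v\,e^{-C\cE(k,\Delta)}\,N(k,\Delta)\,w^{-2}\log(1/\delta).
\]
\end{theorem}

\subsection{A Single Tight Cluster Is Not the Worst Case}
The next result shows that the guards reflect a feature of the problem itself.

\begin{proposition}\label{prop:cluster}
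Let $P\in\cM(k,w,\Delta)$ have order $k$, and let $Q$ be any unit-variance mixture of order at most $k-1$. If all means of $P$ and $Q$ lie in $[-a,a]$, then
\[
 \int(\sqrt p-\sqrt q)^2\ \ge\ 4^{k-2}e^{-6a\sqrt k}\,\frac{w^2}{N(k,\Delta)} .
\]
\end{proposition}

Suppose that $k\to\infty$, $k\Delta^2\to0$ and $\log(1/\Delta)=o(k)$. A pair with $a=O(k\Delta)$, such as the moment-matched pair of \cite{LZ}, has $a\sqrt k=o(k)$. Two given laws can be told apart with $O(\log(1/\delta)/\int(\sqrt p-\sqrt q)^2)$ samples. Such a pair thus needs fewer samples than the pair in Theorem~\ref{thm:lower}, by a factor of at least $(4-o(1))^k$.

\section{An Adaptive Algorithm Based on Fourier Data}\label{sec:upper}
Let $\psi_n(t)=n^{-1}\sum_{j=1}^ne^{\iota tX_j}$ be the empirical characteristic function. For a cutoff $T>0$, let $\widehat H_T$ be the compact self-adjoint operator on $L^2([-T,T])$ with kernel
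\begin{equation}\label{eqn:operator}
 \widehat H_T(s,t)=\sqrt{2/\pi}\;e^{-(s+t)^2/2}\,\psi_n(s-t).
\end{equation}
Under \eqref{eqn:model}, its expectation $H_T$ has kernel $\sqrt{2/\pi}\,e^{-s^2-t^2}\sum_iw_ie^{\iota\mu_i(s-t)}$. Hence $H_T$ is positive semidefinite of rank $k$. Its nonzero eigenvalues are those of $W^{1/2}K_TW^{1/2}$, where $W=\diag(w_1,\dots,w_k)$ and
\[
 (K_T)_{ij}=\sqrt{2/\pi}\int_{-T}^Te^{-2t^2}e^{\iota(\mu_i-\mu_j)t}\,dt,
 \qquad (K_\infty)_{ij}=e^{-(\mu_i-\mu_j)^2/8}.
\]
Up to unitary equivalence, $H_T$ is the Toeplitz operator of \cite{GN} for the frequency measure $\mathcal N(0,1/4)$ restricted to $[-T,T]$. The variance $1/4$ is the largest for which the Gaussian weight offsets the deconvolution factor $e^{(s-t)^2/2}$. As a result, the noise grows only polynomially with the cutoff.

\begin{proposition}\label{prop:noise}
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
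\[
 \norm{\widehat H_T-H_T}_{\rm op}\le4.6\sqrt{\frac{T+\log(1/\delta)}n}\qquad\text{for all integers }T\ge1 .
\]
\end{proposition}

\subsection{The Smallest Eigenvalue of the Gaussian Kernel Matrix}
The product $N(k,\Delta)$ now appears a second time, from a different computation.

\begin{proposition}\label{prop:kernel}
Let $k\ge1$ and $\Delta>0$. Among $\Delta$-separated points $\mu_1<\dots<\mu_k$, each diagonal entry of $K_\infty^{-1}$ is largest when all gaps equal $\Delta$. For every $\Delta$-separated configuration,
\[
 \lambda_{\min}(K_\infty)\ge\frac1{k^2}\prod_{j=1}^{k-1}\tanh\Bigl(\frac{j\Delta^2}{16}\Bigr)=\frac1{k^2\sqrt{N(k,\Delta)}} .
\]
\end{proposition}

For this kernel, the bound of \cite{GN}, which holds in every dimension, is $k^{-2}e^{-26k}(k\Delta^2/4)^{k-1}$ for $k\Delta^2<4$. The equally spaced case rests on the classical Rogers--Szeg\H{o} polynomials \cite[Section~1.6]{Simon}. Smallest eigenvalues of Gaussian Toeplitz matrices also arise in the approximation of Gaussian mixtures by finite ones \cite{MWY}.

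The next statement passes to a finite cutoff and removes the factor $k^{-2}$ for very large $k$. In that range we use an inequality of large-sieve type, in the spirit of Moitra's analysis of super-resolution \cite{Moitra}.

\begin{proposition}\label{prop:cutoff}
Let $k\ge1$, $0<\Delta\le1$ and $k_1=\min\{k,k_0\}$. There is an integer $1\le T\le C\sqrt{k_1}$ such that, for any $k$ points that are $\Delta$-separated,
\[
 \lambda_{\min}(K_T)\ge\frac{c}{k_1^2\sqrt{N(k,\Delta)}} .
\]
\end{proposition}

\subsection{Model Selection and an Upper Bound on the Sample Complexity}
The right cutoff depends on unknown quantities. However, on the event of Proposition~\ref{prop:noise} no cutoff produces too many eigenvalues above the noise level. We may therefore try them all.

\begin{algorithm}[H]
\caption{Order Selection by Adaptive Thresholding}\label{algo:main}
\Input{samples $X_1,\dots,X_n$, error level $\delta$}
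\For{$T=1,\dots,n$}{
 $\theta_T\gets5\sqrt{(T+\log(1/\delta))/n}$\;
 $\widehat k_T\gets$ number of eigenvalues of the operator \eqref{eqn:operator} that exceed $\theta_T$\;
}
\Output{$\widehat k\gets\max_T\widehat k_T$}
\end{algorithm}

\begin{theorem}[Adaptive upper bound]\label{thm:upper}
Let $0<\delta\le1/8$. For every finite mixture $P$ of the form \eqref{eqn:model} and every $n$, Algorithm~\ref{algo:main} returns $\widehat k\le\ord(P)$ with probability at least $1-\delta$. If $P\in\cM(k,w,\Delta)$ with $0<\Delta\le1$, and
\[
 n\ge C\kappa^5N(k,\Delta)\,w^{-2}\log(1/\delta),
\]
then $\widehat k=\ord(P)$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}[The binary testing problem]
Liu and Zhang \cite{LZ} test arbitrary $(k-1)$-component mixtures against separated $k$-component mixtures with means in $[-R,R]$. By Theorem~\ref{thm:upper}, the test $\mathbf 1\{\widehat k\ge k\}$ attains our upper bound in that problem for every $R$. Theorem~\ref{thm:lower} applies to it as soon as $R\ge k\Delta+4\sqrt\kappa$.
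\end{remark}

\begin{remark}[Finite matrices]
The kernel \eqref{eqn:operator} is Lipschitz with constant $O(1+\max_j|X_j|)$. Sampling it on a fine enough grid gives a step kernel, that is, a finite Hermitian matrix, within $0.4/\sqrt n$ of $\widehat H_T$ in operator norm. The margin between the constants $4.6$ and $5$ absorbs this error, so Theorem~\ref{thm:upper} also holds for the discretized algorithm.
\end{remark}

\section{Sharp Exponents and the Resolution Limit}\label{sec:consequences}
Write $\bar n=n^*w^2/\log(1/\delta)$ for the normalized sample complexity.

\begin{corollary}\label{cor:exponents}
The following hold uniformly over the parameters allowed in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $w\le1/(2k)$, then $\log\bar n=\log N+O((\log N)^{2/3})$, where $N=N(k,\Delta)\ge(16/\Delta^2)^2$.
\item[(b)] If $k\to\infty$, $k\Delta^2\to0$ and $\log(1/\Delta)=o(k)$, then $\bar n=\bigl((4\sqrt e+o(1))/(\sqrt k\Delta)\bigr)^{4k-4}$.
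\item[(c)] If $k\Delta^2$ stays in a compact subset of $(0,\infty)$, then $\log\bar n=\Delta^{-2}I(k\Delta^2)+O(\Delta^{-2/3})$. When $w\le1/(2k)$, it is enough that $k\Delta^2$ stay bounded away from zero.
\item[(d)] If $w\le1/(2k)$ and $k\ge k_0$, then $\log\bar n=4\pi^2/\Delta^2+O(\log(e/\Delta))$.
\end{enumerate}
\end{corollary}

For example, fix $a>0$ and $\delta$, and take $w=1/(2k)$ and $\Delta=a/\sqrt{\log k}$. This is the scale at which the means become learnable from polynomially many samples \cite{Qiao}. For order selection, part (d) gives the degree of the polynomial:
\[
 n^*=k^{2+4\pi^2/a^2+o(1)} .
\]

We can also fix the sample size and ask for the \emph{resolution limit}
\[
 \Delta_n=\inf\{\Delta>0:\ n^*(k,w,\Delta,\delta)\le n\}.
\]

\begin{corollary}\label{cor:resolution}
Let $k$, $w\le1/(2k)$ and $\delta\le1/8$ depend on $n$, and put $L=\log\bigl(nw^2/\log(1/\delta)\bigr)$. Suppose that $L\to\infty$ and $k/\sqrt L\to\infty$. Then $\Delta_n\sim\Delta_\circ$, where $\Delta_\circ$ solves $N(k,\Delta_\circ)=e^L$. In particular,
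\[
 \Delta_n\sim4\sqrt{\frac ek}\,\Bigl(\frac{\log(1/\delta)}{nw^2}\Bigr)^{\frac1{4k-4}}\quad\text{if }\frac kL\to0,
 \qquad\qquad
 \Delta_n\sim\frac{2\pi}{\sqrt L}\quad\text{if }\frac kL\to\infty .
\]
\end{corollary}

\section{Limitations and Future Work}\label{sec:limits}
First, when $\log(1/\Delta)$ is of order $k$ or larger, the two sides of Theorem~\ref{thm:main} still differ by a factor $e^{O(k)}$, as in \cite{GN}. This is negligible on the scale of $\log N$, but we do not determine the constant in the resolution limit there. In that range a single guard can cost more than all the guards gain, and Proposition~\ref{prop:cluster} suggests that the constant changes. We also do not know whether $\kappa^{1/3}\ell^{2/3}$ is the true size of the second-order term.

Second, the lower bound contains the factor $v=1-(k-1)w\ge1/k$. It can affect the leading exponent only when the weights are forced to be almost equal and $k$ is exponentially large in $\Delta^{-2}$. Closing that gap appears to require a threshold that adapts to the height of the density.

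Finally, both the sign-counting argument behind Proposition~\ref{prop:kernel} and the contour integral behind Proposition~\ref{prop:quadrature} are one-dimensional, and both use the known variance. We leave open the sharp exponent in higher dimensions and for unknown variance.

\appendix
\section{Proofs and Auxiliary Results}\label{sec:proofs}

\subsection{Elementary Estimates for \texorpdfstring{$N(k,\Delta)$}{N}}
The expansion $\log\coth x=2\sum_{j\text{ odd}}e^{-2jx}/j$ gives $\int_0^\infty\log\coth x\,dx=\pi^2/8$. Hence the function $I$ in \eqref{eqn:I} satisfies $I(\infty)=4\pi^2$.

\begin{lemma}\label{lem:N}
Let $k\ge2$ and $0<\Delta\le1$.
\begin{enumerate}
\item[(i)] $\Delta^{-2}I(k\Delta^2)-2\log(17e/\Delta^2)\le\log N(k,\Delta)\le\Delta^{-2}I(k\Delta^2)$. This includes $k=\infty$, and the upper bound holds for every $\Delta>0$.
\item[(ii)] $\log N(k,\Delta)\ge\kappa\ell$ and $-\Delta\,\partial_\Delta\log N(k,\Delta)\ge\kappa$.
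\item[(iii)] $N(\infty,\Delta)\le C\,N(m,\Delta)$ for every integer $m\ge k_0/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $g(t)=2\log\coth(t\Delta^2/16)$ is positive and decreasing, so $\int_1^kg\le\log N\le\int_0^kg=\Delta^{-2}I(k\Delta^2)$. Since $\coth x\le1+1/x$, we have $g(t)\le2\log(17/(t\Delta^2))$ on $(0,1]$. Integrating this proves (i).

At least $\kappa/2$ integers $j$ satisfy $1\le j\le\min\{\kappa,k-1\}$. For each of them $x=j\Delta^2/16\le1/16$, so $g(j)\ge2\log(1/x)\ge2\ell$ and $-\Delta\,\partial_\Delta g(j)=8x/\sinh(2x)\ge2$. The other indices contribute positive terms to both sums. This proves (ii).

If $m\ge k_0/2$, then $e^{-m\Delta^2/8}\le(\Delta/e)^2$. Using $\log\coth x\le2/(e^{2x}-1)$ we get $\sum_{j\ge m}g(j)\le8e^{-m\Delta^2/8}/(1-e^{-\Delta^2/8})\le C$, which is (iii).
\end{proof}

For a spacing $d>0$, put $\varrho=e^{-d^2/4}$ and
\[
 \Pi_j=\prod_{l=1}^j(1-\varrho^l),\qquad
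 \Lambda_r=\frac{\Pi_{\lfloor r/2\rfloor}^2\,\Pi_{\lceil r/2\rceil}^2}{\Pi_r}\qquad(j,r\ge0).
\]

\begin{lemma}\label{lem:Lambda}
The sequence $(\Pi_i\Pi_{r-i})_{0\le i\le r}$ is log-convex and is smallest at $i=\lfloor r/2\rfloor$. Moreover,
\[
 N(r+1,d)^{-1/2}\le\Lambda_r\le(r+1)^2N(r+1,d)^{-1/2}.
\]
\end{lemma}

\begin{proof}
The sequence is symmetric, and the ratio of consecutive terms, $(1-\varrho^{i+1})/(1-\varrho^{r-i})$, increases with $i$. This gives the first assertion. Next,
\[
 \frac{\Lambda_j}{\Lambda_{j-1}}=\frac{(1-\varrho^{\lceil j/2\rceil})^2}{1-\varrho^j}
 =\tanh\Bigl(\frac{jd^2}{16}\Bigr)\Bigl(\frac{1-\varrho^{\lceil j/2\rceil}}{1-\varrho^{j/2}}\Bigr)^2 .
\]
The last fraction lies between $1$ and $(1-\varrho^{(j+1)/2})/(1-\varrho^{j/2})$. The product of these upper bounds over $1\le j\le r$ is $(1-\varrho^{(r+1)/2})/(1-\varrho^{1/2})\le r+1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:oval}}
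\begin{proof}
The curve $\Gamma_A$ is the level set $\{\log\cosh x-\log\cos y=A\}$ of a strictly convex function with minimum $0$ and compact sublevel sets. It is therefore a smooth closed convex curve. It surrounds $[-A,A]$ because $\cosh A<e^A$. For $\xi=x+\iota y\in\Gamma_A$ and $|u|\le A$,
\begin{equation}\label{eqn:modulus}
 |\sh(\xi-u)|^2=2\cosh(x-u)-2\cos y=e^x(e^{-u}-e^{-A})+e^{-x}(e^u-e^{-A}).
\end{equation}
The two brackets are nonnegative. Their sum lies between $2(1-e^{-A})\ge2Ae^{-A}$ and $2\sinh A\le2Ae^A$. Since $e^{|x|}\le2e^A$, we obtain \eqref{eqn:oval-size}.

Let $U(\xi,A)=\int_{-A}^A\log|\sh(\xi-u)|^2du-|\xi|^2$. This real function is smooth for $\xi\notin[-A,A]$ with $|y|<\pi/2$. Its Wirtinger derivative satisfies
\[
 \partial_\xi U=\int_{-A}^A\frac{\sh'(\xi-u)}{\sh(\xi-u)}\,du-\bar\xi,
 \qquad
 \exp(\partial_\xi U)=e^{-\bar\xi}\,\frac{\sh(\xi+A)}{\sh(\xi-A)} .
\]
Expanding the exponentials gives
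\[
 e^{\bar\xi/2}\sh(\xi-A)-e^{-\bar\xi/2}\sh(\xi+A)=2e^{-A/2}(\cosh x-e^A\cos y).
\]
Thus $\partial_\xi U\in2\pi\iota\mathbb Z$ on $\Gamma_A$. This derivative is continuous, and it is real at the real points of $\Gamma_A$, so it vanishes on the whole curve. Hence the gradient of $U(\cdot,A)$ vanishes on $\Gamma_A$, and $U(\cdot,A)$ is constant there.

To find the constant, take $\xi_A=\iota\arccos(e^{-A})\in\Gamma_A$. By the vanishing of the gradient and \eqref{eqn:modulus},
\[
 \frac{d}{dA}U(\xi_A,A)=\log|\sh(\xi_A-A)|^2+\log|\sh(\xi_A+A)|^2=2\log\sh(2A).
\]
By \eqref{eqn:oval-size}, $U(\xi_A,A)\to0$ as $A\to0$. Integrating in $A$ yields \eqref{eqn:oval-potential}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:quadrature}}
\begin{proof}
\emph{Step 1: factorization of $F$.}
The function $e^{r\xi/2}\Omega(\xi)S(\xi)$ is a polynomial of degree $r$ in $e^\xi$ with the $r$ roots $e^{b_j}$. Hence $\Omega S=\gamma\prod_j\sh(\xi-b_j)$ for some constant $\gamma$, and
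\begin{equation}\label{eqn:F}
 F(\xi)=\gamma\,e^{-\xi^2/\tau}\prod_{i=0}^r\sh(\xi-u_i)\prod_{j=1}^r\sh(\xi-b_j).
\end{equation}
Comparing leading terms of $\Omega S$ as $\xi\to\pm\infty$, and using $\sum_iu_i=0$, we find $\sum_i\gamma_ie^{\pm u_i/2}=\gamma\exp(\mp\frac12\sum_jb_j)$. So $\gamma>0$, and multiplying the two identities gives $\gamma\ge\gamma_{i_0}$.

From $\sh(j\tau)=e^{j\tau/2}(1-\varrho^j)$ we get
\[
 \Omega'(u_i)^2=\Pi_i^2\Pi_{r-i}^2\,e^{\frac\tau2[i(i+1)+(r-i)(r-i+1)]}
 =\Pi_i^2\Pi_{r-i}^2\,e^{u_i^2/\tau+A^2/\tau+A},
\]
and therefore
\begin{equation}\label{eqn:gamma}
 \gamma_i=\frac{e^{-A^2/\tau-A}}{\omega_i\,\Pi_i^2\,\Pi_{r-i}^2}.
\end{equation}

\emph{Step 2: a lower bound for $|F|$ on $\Gamma_A$.}
Fix $\xi=x+\iota y\in\Gamma_A$ and let $h(u)=\log|\sh(\xi-u)|$ on $[-A,A]$. By \eqref{eqn:modulus}, $h$ has at most two intervals of monotonicity. By \eqref{eqn:oval-size}, its oscillation is at most $\log2+2A$. Its total variation is thus at most $\log4+4A$. For any points $z_j\in[u_{j-1},u_j]$ it follows that
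\[
 \sum_{j=1}^rh(z_j)\ge\frac1\tau\int_{-A}^Ah(u)\,du-\log4-4A .
\]
We apply this in \eqref{eqn:F} with $z_j=u_j$ and with $z_j=b_j$, and bound the remaining factor by $|\sh(\xi-u_0)|\ge\sqrt Ae^{-A}$. By \eqref{eqn:oval-potential} and $|e^{-\xi^2/\tau}|\,e^{|\xi|^2/\tau}=e^{2y^2/\tau}$,
\[
 |F(\xi)|\ge\frac{\gamma\sqrt A}{16}\,e^{-9A}\,e^{2y^2/\tau}\exp\Bigl(\frac1\tau\int_0^{2A}\log\sh(t)\,dt\Bigr).
\]
Now $\int_0^{2A}\log\sh(t)\,dt=A^2+\int_0^{r\tau}\log(1-e^{-t})\,dt$. On $[0,\tau]$ we have $1-e^{-t}\ge(1-\varrho)t/\tau$, and on $[j\tau,(j+1)\tau]$ we have $1-e^{-t}\ge1-\varrho^j$. Hence
\[
 \exp\Bigl(\frac1\tau\int_0^{r\tau}\log(1-e^{-t})\,dt\Bigr)\ge\frac{(1-\varrho)\,\Pi_{r-1}}e\ge\frac{\Pi_r}{er}.
\]
Together with $\gamma\ge\gamma_{i_0}$ and \eqref{eqn:gamma}, this gives
\begin{equation}\label{eqn:F-lower}
 |F(\xi)|\ge\frac{\sqrt A\,e^{-10A}}{16e\,r\,\omega_{i_0}\Lambda_r}\,e^{2y^2/\tau}\qquad(\xi\in\Gamma_A).
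\end{equation}

\emph{Step 3: the contour integral.}
By \eqref{eqn:F}, the zeros of $F$ inside $\Gamma_A$ are exactly the $u_i$ and the $b_j$, and they are simple. For real $t$ the residue theorem gives
\[
 \bigl((\nu-\nu')*\varphi\bigr)(t)=\frac1{2\pi\iota}\oint_{\Gamma_A}\frac{\varphi(t-4\xi/d)}{F(\xi)}\,d\xi .
\]
Here $|\varphi(t-4\xi/d)|=\varphi(t-4x/d)\,e^{2y^2/\tau}$, and the last factor cancels the one in \eqref{eqn:F-lower}. On $\Gamma_A$,
\[
 |x|\le A+\log\bigl(1+\sqrt{1-e^{-2A}}\bigr)\le A+\min\{\sqrt{2A},1\},\qquad|y|\le\sqrt{2A},
\]
where the second bound uses $e^{-A}\le\cos y\le e^{-y^2/2}$. A convex curve is no longer than the boundary of a rectangle containing it. So the length of $\Gamma_A$ is at most $4A+8\sqrt{2A}\le12\sqrt Ae^A$.

Let $\eta$ be the image of normalized arc length on $\Gamma_A$ under $\xi\mapsto4x/d$. The bound on $|x|$ shows that $\eta$ has the stated support, and
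\[
 |(\nu-\nu')*\varphi|\le\frac{96e}{\pi}\,r\,e^{11A}\,\omega_{i_0}\Lambda_r\,(\eta*\varphi).
\]
Since $96e/\pi<84$, Lemma~\ref{lem:Lambda} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:admissible}}
\begin{proof}
\emph{(a), separation.} By \eqref{eqn:gamma} and Lemma~\ref{lem:Lambda}, the ratios $\gamma_{i+1}/\gamma_i$ decrease with $i$. Fix $1\le j<r$. Put $\rho=\gamma_j/\gamma_{j-1}$, $\gamma_{-1}=\gamma_{r+1}=0$ and $u_{-1}=u_0-\tau$. Then
\[
 S(b_j+\tau)=S(b_j+\tau)-\rho S(b_j)=\sum_{i=-1}^r\frac{\gamma_{i+1}-\rho\gamma_i}{\sh(b_j-u_i)}\ge0 .
\]
Indeed, for $i\le j-1$ the numerator is nonnegative and the denominator is positive, and for $i\ge j$ both signs are reversed. The point $b_j+\tau$ lies in $(u_j,u_{j+1})$, where $S$ decreases. Hence $b_{j+1}\ge b_j+\tau$.

\emph{(a), weights.} Fix $j$ and write $b_j=u_{j-1}+\theta\tau$ with $0<\theta<1$. For a function $G$ put
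\[
 \cJ(G)=\log|G(b_j)|-(1-\theta)\log|G(u_{j-1})|-\theta\log|G(u_j)| .
\]
Then $\log(\beta/\omega_j')=\cJ(F')$, and we must show that this is at most zero. At a real zero of $F$, the derivative $F'$ equals the product of the other factors in \eqref{eqn:F}. So $\cJ(F')$ is the sum of
\begin{itemize}
\item a term that depends only on $u_{j-1}$, $b_j$ and $u_j$;
\item the term $\cJ(e^{-\xi^2/\tau})=\tau\theta(1-\theta)$;
\item a term $\cJ(\sh(\cdot-z))$ for each real zero $z$ of $F$ outside $[u_{j-1},u_j]$.
\end{itemize}
A term of the last kind is the integral over $[u_{j-1},u_j]$ of $-(\log|\sh(\cdot-z)|)''=\sh(\cdot-z)^{-2}$ against a fixed nonnegative kernel. It is therefore positive, and it increases as $z$ approaches the interval.

By the separation just proved, moving each $b_{j+l}$ to $b_j+l\tau$ can only increase the sum. So can adding further zeros outside the interval. Consequently $\cJ(F')\le\tau\theta(1-\theta)+\cJ(G')$, where
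\[
 G(\xi)=\prod_{l=-r+1}^{r}\sh(\xi-u_{j-1}-l\tau)\prod_{l=-r}^r\sh(\xi-b_j-l\tau).
\]
For this function almost all factors cancel in the following ratios:
\[
 \Bigl|\frac{G'(b_j)}{G'(u_{j-1})}\Bigr|=\frac{\sh(r\tau)}{\sh((r+\theta)\tau)}\le e^{-\theta\tau/2},\qquad
 \Bigl|\frac{G'(b_j)}{G'(u_j)}\Bigr|=\frac{\sh(r\tau)}{\sh((r+1-\theta)\tau)}\le e^{-(1-\theta)\tau/2}.
\]
Thus $\cJ(G')\le-\tau\theta(1-\theta)$, and $\cJ(F')\le0$.

\emph{(b).} By \eqref{eqn:gamma} and Lemma~\ref{lem:Lambda}, $\gamma_i\le\gamma_{i_0}/M$ for $i\ne i_0$. If $j>i_0$, the equation $S(b_j)=0$ gives
\[
 \frac{\gamma_{i_0}}{\sh(2A)}\le\sum_{i<j}\frac{\gamma_i}{\sh(b_j-u_i)}=\sum_{i\ge j}\frac{\gamma_i}{\sh(u_i-b_j)}\le\frac{r\gamma_{i_0}}{M(u_j-b_j)} .
\]
As $\sh(2A)\le r\tau e^A$, we obtain $u_j-b_j\le\tau/(10r)$. In the same way $b_j-u_{j-1}\le\tau/(10r)$ for $j\le i_0$. The $b_j$ are therefore obtained by moving each $u_i$, $i\ne i_0$, towards $u_{i_0}$ by at most $\tau/(10r)$. This proves the separation.

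Let $b_j$ be obtained from $u_i$ in this way, and write $F=\sh(\xi-u_i)\sh(\xi-b_j)\,G$. Then $\omega'_j/\beta=|G(u_i)/G(b_j)|$. The other $2r-1$ real zeros of $F$ are at distance at least $\tau/2$ from the segment joining $u_i$ and $b_j$. On that segment, since $\tau\le1$,
\[
 |G'/G|\le2A/\tau+r\coth(\tau/4)\le r+r(1+4/\tau)\le6r/\tau .
\]
Hence $\omega_j'/\beta\ge e^{-0.6}>1/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pair}}
\begin{proof}
We use Section~\ref{sec:quadrature} with $r=m-1$ and $d=(1+1/r)\Delta\le2$. Then $A=rd^2/8\le m\Delta^2/2$. Since $\tanh(ax)\le a\tanh x$ for $a\ge1$,
\begin{equation}\label{eqn:slack}
 N(m,d)\ge(1+1/r)^{-4r}N(m,\Delta)\ge e^{-4}N(m,\Delta).
\end{equation}

\emph{The weights.} Let $s=m+2J$, $M=10r^3e^A$ and $\beta_1=w+(1-kw)/s$. If $\beta_1\le Mw$, set $\alpha=\beta=\beta_1$. Otherwise set $\alpha=w$ and $\beta=w+(1-kw)/(s-1)$. In both cases one of the hypotheses of Proposition~\ref{prop:admissible} holds, and
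\[
 w\le\alpha\le Mw,\qquad\beta\ge\max\{w,v/s\},\qquad\alpha+(s-1)\beta+(k-s)w=1 .
\]

\emph{The mixture $P$.} Let $D=4\sqrt\kappa/(J+1)$, and note that $D\ge2\ge d$. The mixing distribution of $P$ has three parts. The first is the cluster $\nu$, with $\omega_{i_0}=\alpha$ and all other weights $\beta$. The second consists of guards of weight $\beta$ at $\pm(rd/2+lD)$, $1\le l\le J$. The third consists of $k-s$ atoms of weight $w$, placed with spacing $\Delta$ to the right of all the others. Then $P\in\cM(k,w,\Delta)$ has order $k$, and its means satisfy the stated bound.

\emph{The mixture $Q$.} By Proposition~\ref{prop:admissible} and the choice of $d$, the atoms of $\nu'$ are $\Delta$-separated and have weights at least $w$. They lie in $(-rd/2,rd/2)$. Integrating the bound of Proposition~\ref{prop:quadrature} gives $|\nu(\R)-\nu'(\R)|\le\varepsilon$. Since $\nu(\R)>rw$, we can change the weights of $\nu'$, all in the same direction, so that they sum to $\nu(\R)$ and remain at least $w$. The total change is at most $\varepsilon$. We obtain $Q$ from $P$ by replacing $\nu$ with this adjusted measure. Then $Q\in\cM(k,w,\Delta)$ has order $k-1$, and
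\[
 |p-q|\le2\varepsilon\,(\tilde\eta*\varphi)
\]
for a probability measure $\tilde\eta$ on $\{|z|\le rd/2+4\sqrt\kappa\}$. Here we used $\min\{2\sqrt r,4/d\}\le4\sqrt\kappa$.

\emph{The divergence.} Every $z$ in the support of $\tilde\eta$ is within $D$ of a cluster atom or a guard of $P$. It is therefore within $2D$ of an atom $\mu$ of $P$ with weight $\beta$. We have $p\ge\beta\varphi(\cdot-\mu)$ and $\int\varphi(t-z)^2/\varphi(t-\mu)\,dt=e^{(z-\mu)^2}$. By Jensen's inequality,
\[
 \chi^2(Q\|P)\le4\varepsilon^2\iint\frac{\varphi(t-z)^2}{p(t)}\,dt\,\tilde\eta(dz)\le\frac{4\varepsilon^2e^{4D^2}}\beta\le\frac{4s\,\varepsilon^2e^{4D^2}}v .
\]
Finally, $\alpha\le Mw$ and \eqref{eqn:slack} give $\varepsilon^2\le Cm^{12}e^{24A}w^2/N(m,\Delta)$, and $24A\le12m\Delta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $k_1=\min\{k,k_0\}$. Considering the cases $k\le\Delta^{-2}$ and $k>\Delta^{-2}$ separately, we see that
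\begin{equation}\label{eqn:k1}
 k_1\le C\kappa\log(2\kappa),\qquad k_1\Delta^2\le C\log(2\kappa),\qquad\log(2\kappa)\le C\cE(k,\Delta).
\end{equation}
We apply Proposition~\ref{prop:pair} with $m=k_1-2J$. By \eqref{eqn:k1}, it suffices to choose $J\le\sqrt\kappa$ such that $m\ge2$ and
\begin{equation}\label{eqn:goal}
 \frac{\kappa}{(J+1)^2}+\log\frac{N(k,\Delta)}{N(m,\Delta)}\le C\cE(k,\Delta).
\end{equation}

If $k\ge k_0$, take $J=\lfloor1/\Delta\rfloor=\lfloor\sqrt\kappa\rfloor$. Then $m\ge k_0/2$, and the left side of \eqref{eqn:goal} is bounded by Lemma~\ref{lem:N}(iii).

If $k<k_0$, take $J=\lfloor(\kappa/\ell)^{1/3}/4\rfloor$. Then $m\ge\max\{2,k/2\}$. For $j\ge k/2$ we have $\log\coth(j\Delta^2/16)\le\log(1+32/(\kappa\Delta^2))\le C\ell$. So the left side of \eqref{eqn:goal} is at most $\kappa/(J+1)^2+CJ\ell\le C\kappa^{1/3}\ell^{2/3}$. This proves \eqref{eqn:goal} when $\ell\le\kappa$. When $\ell>\kappa$ we have $J=0$, and the left side equals $\kappa=\cE(k,\Delta)$.

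For the last assertion we use the Bretagnolle--Huber inequality \cite[Lemma~2.6]{Tsybakov}. It implies that the two error probabilities of any test sum to at least $\frac12\exp(-nD_{\rm KL}(Q\|P))$. Since $D_{\rm KL}\le\chi^2$, we obtain $n\chi^2(Q\|P)\ge\log(1/(4\delta))\ge\frac13\log(1/\delta)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cluster}}
\begin{proof}
Let $r=k-1$ and index the means of $P$ as $\mu_0<\dots<\mu_r$. Choose a monic polynomial $h$ of degree $r$ that vanishes at the means of $Q$ and has all its roots in $[-a,a]$, and put $g=h^2$. Lagrange interpolation gives $1=\sum_ih(\mu_i)/\prod_{l\ne i}(\mu_i-\mu_l)$, and $\prod_{l\ne i}|\mu_i-\mu_l|\ge\Delta^r\,i!\,(r-i)!$. By the Cauchy--Schwarz inequality and $\sum_i\binom ri^2\le4^r$,
\[
 \sum_iw_ig(\mu_i)\ge w\,\Delta^{2r}(r!)^2\,4^{-r}.
\]
Let $G$ be the polynomial with $\E G(z+Z)=g(z)$ for $Z\sim\mathcal N(0,1)$. Then $\int G(p-q)=\sum_iw_ig(\mu_i)$. For $|z|\le a$ we have $|g^{(l)}(z)|\le l!\binom{2r}l(2a)^{2r-l}$. The Hermite expansion of $G(z+\cdot)$ therefore gives
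\[
 \E G(z+Z)^2=\sum_{l=0}^{2r}\frac{g^{(l)}(z)^2}{l!}\le(2r)!\sum_{j\ge0}\frac{(8ra^2)^j}{(j!)^2}\le4^r(r!)^2e^{6a\sqrt r}.
\]
Since $(\int G(p-q))^2\le2\int G^2(p+q)\cdot\int(\sqrt p-\sqrt q)^2$, we conclude that
\[
 \int(\sqrt p-\sqrt q)^2\ge\tfrac14\,w^2\Delta^{4r}(r!)^2\,64^{-r}e^{-6a\sqrt r}.
\]
It remains to note that $1/N(k,\Delta)\le\Delta^{4r}(r!)^2\,256^{-r}$, because $\tanh x\le x$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:noise}}
\begin{proof}
As $\E|\psi_n(t)-\E\psi_n(t)|^2\le1/n$, the Hilbert--Schmidt norm satisfies
\[
 \E\norm{\widehat H_T-H_T}_{\rm HS}^2\le\frac2{\pi n}\int_{-T}^T\!\int_\R e^{-(s+t)^2}ds\,dt\le\frac{3T}n .
\]
The operator $\widehat H_T$ is an average of $n$ independent operators. By Schur's test each has norm at most $\sqrt{2/\pi}\int e^{-t^2/2}dt=2$. Changing one observation thus changes $\norm{\widehat H_T-H_T}_{\rm op}$ by at most $4/n$, and the bounded differences inequality \cite{McDiarmid} gives
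\[
 \mathbb P\bigl(\norm{\widehat H_T-H_T}_{\rm op}>\sqrt{3T/n}+x\bigr)\le e^{-nx^2/8}.
\]
For $x=\sqrt{8(T+\log(1/\delta))/n}$ the right side is $\delta e^{-T}$. Sum over $T\ge1$ and use $\sqrt3+\sqrt8<4.6$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:kernel}}
\begin{proof}
Write $K=K_\infty$, a positive definite matrix.

\emph{Step 1: equal gaps are extremal.} Fix $i$. Let $a$ be the $i$-th column of $K^{-1}$ and $f(x)=\sum_la_le^{-(x-\mu_l)^2/8}$. Then $f(\mu_i)=1$ and $f(\mu_j)=0$ for $j\ne i$. Differentiating the inverse gives
\[
 \frac{\partial(K^{-1})_{ii}}{\partial\mu_j}=-a^{\rm T}\frac{\partial K}{\partial\mu_j}\,a=-2a_jf'(\mu_j).
\]
We use Descartes' rule for real exponential sums \cite[Part~V, Problem~77]{PS}: the number of real zeros, counted with multiplicity, is at most the number of sign changes of the coefficients, ordered by exponent. The sum $e^{x^2/8}f(x)=\sum_la_le^{-\mu_l^2/8}e^{\mu_lx/4}$ has $k$ terms and at least $k-1$ zeros. So the $a_l$ alternate strictly in sign, and the $\mu_j$, $j\ne i$, are simple zeros and the only real zeros of $f$.

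Since $a_i>0$, the sign of $a_j$ is $(-1)^{j-i}$. Since $f(\mu_i)>0$, the sign of $f'(\mu_j)$ is $(-1)^{j-i}$ for $j>i$ and the opposite for $j<i$. Thus $(K^{-1})_{ii}$ decreases when any $\mu_j$ moves away from $\mu_i$. Along the segment from the configuration $(\mu_i+(j-i)\Delta)_j$ to $(\mu_j)_j$, the points stay in order and none moves towards $\mu_i$. This proves the first assertion.

\emph{Step 2: the equally spaced case.} Use the notation of Lemma~\ref{lem:Lambda} with $d=\Delta$, so that $K_{ij}=\varrho^{(i-j)^2/2}$ for $0\le i,j\le k-1$. Let $B$ be the lower triangular matrix with unit diagonal given by
\[
 B_{li}=(-1)^{l-i}\varrho^{(l-i)/2}\,\frac{\Pi_l}{\Pi_i\Pi_{l-i}},\qquad0\le i\le l\le k-1 .
\]
The $q$-binomial theorem states that $\sum_{i=0}^l\frac{\Pi_l}{\Pi_i\Pi_{l-i}}\varrho^{i(i-1)/2}z^i=\prod_{i=0}^{l-1}(1+\varrho^iz)$. With $z=-\varrho^{-j}$ it gives
\[
 (BK)_{lj}=(-1)^l\varrho^{(l+j^2)/2}\prod_{i=0}^{l-1}(1-\varrho^{i-j}).
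\]
This is zero for $j<l$ and equals $\Pi_l$ for $j=l$. So the symmetric matrix $BKB^{\rm T}$ is upper triangular, and hence equals $\diag(\Pi_0,\dots,\Pi_{k-1})$. By Lemma~\ref{lem:Lambda},
\[
 \tr K^{-1}=\sum_{l=0}^{k-1}\sum_{i=0}^l\frac{\varrho^{l-i}\,\Pi_l}{\Pi_i^2\Pi_{l-i}^2}\le\sum_{l=0}^{k-1}\frac{l+1}{\Lambda_l}\le k^2\sqrt{N(k,\Delta)} .
\]
By Step 1 the same bound on the trace holds for all $\Delta$-separated points, and $\lambda_{\min}(K)\ge1/\tr K^{-1}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cutoff}}
We need two known inequalities for $f(t)=\sum_{j=1}^ka_je^{\iota\mu_jt}$, where the $\mu_j$ are real and the $a_j$ are complex.

\begin{lemma}[Nazarov \cite{Nazarov}]\label{lem:nazarov}
There is an absolute constant $C_0\ge1$ such that, for every interval $V$ and every measurable $E\subset V$ of positive measure, $\sup_V|f|\le(C_0|V|/|E|)^{k-1}\sup_E|f|$.
\end{lemma}

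\begin{lemma}[Montgomery and Vaughan \cite{MV}]\label{lem:MV}
If the $\mu_j$ are $\Delta$-separated and $T>0$, then $\int_{-T}^T|f|^2\ge(2T-2\pi/\Delta)\sum_j|a_j|^2$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cutoff}]
We have $a^*K_Ta=\sqrt{2/\pi}\int_{-T}^T|f|^2e^{-2t^2}dt$.

Suppose first that $k<k_0$, and let $Y=\int_\R|f|^2e^{-2t^2}dt$. The integral of $|f|^2$ over $[-\sqrt k,\sqrt k]$ is at most $e^{2k}Y$. By Markov's inequality, the subset $E$ of this interval on which $|f|^2\le e^{2k}Y$ has measure at least $2\sqrt k-1\ge\sqrt k$. Lemma~\ref{lem:nazarov} with $V=[-|t|,|t|]$ gives
\[
 |f(t)|^2\le\bigl(2eC_0|t|/\sqrt k\bigr)^{2k}\,Y\le e^{t^2}Y\qquad\text{for }|t|\ge C_1\sqrt k,
\]
where $C_1\ge1$ is a sufficiently large absolute constant. For $T=\lceil C_1\sqrt k\rceil$ it follows that
\[
 \int_{|t|>T}|f|^2e^{-2t^2}dt\le Y\int_{|t|>1}e^{-t^2}dt\le Y/2 .
\]
Hence $\lambda_{\min}(K_T)\ge\frac12\lambda_{\min}(K_\infty)$, and Proposition~\ref{prop:kernel} applies.

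Now let $k\ge k_0$. Put $T_1=\pi/\Delta+\Delta$ and $T=\lceil T_1\rceil\le C\sqrt{k_0}$. By Lemma~\ref{lem:MV} on $[-T_1,T_1]$,
\[
 \lambda_{\min}(K_T)\ge\sqrt{2/\pi}\;2\Delta\,e^{-2T_1^2}\ge c\Delta\,e^{-2\pi^2/\Delta^2}.
\]
Parts (i) and (iii) of Lemma~\ref{lem:N} give $N(k,\Delta)\ge c\Delta^4e^{4\pi^2/\Delta^2}$. So $\lambda_{\min}(K_T)\ge c\Delta^3N(k,\Delta)^{-1/2}$, and $\Delta^3\ge k_0^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
We work on the event of Proposition~\ref{prop:noise}. Since $H_T$ has rank $\ord(P)$, Weyl's inequality gives $\widehat k_T\le\ord(P)$ for every $T$. This proves the first assertion.

Both $\kappa$ and $N(k,\Delta)$ are nondecreasing in $k$, so for the second assertion we may assume that $\ord(P)=k\ge1$. Take $T$ from Proposition~\ref{prop:cutoff}. The $k$-th largest eigenvalue of $H_T$ is at least $w\lambda_{\min}(K_T)$. By Weyl's inequality, $\widehat k_T=k$ as soon as $w\lambda_{\min}(K_T)>2\theta_T$, that is,
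\[
 n>\frac{100\,(T+\log(1/\delta))}{w^2\lambda_{\min}(K_T)^2}.
\]
This condition also ensures $T\le n$. Its right side is at most $Ck_1^{9/2}N(k,\Delta)w^{-2}\log(1/\delta)$, and $k_1^{9/2}\le C\kappa^5$ by the first inequality in \eqref{eqn:k1}.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:exponents} and \ref{cor:resolution}}
By Theorem~\ref{thm:main} and \eqref{eqn:k1},
\begin{equation}\label{eqn:log-form}
 |\log\bar n-\log N(k,\Delta)|\le C\cE(k,\Delta)+\log(1/v),
 \qquad\cE(k,\Delta)\le C\kappa^{1/3}\ell^{2/3}.
\end{equation}
Recall that $1/v\le k$ always, and that $1/v\le2$ when $w\le1/(2k)$.

\begin{proof}[Proof of Corollary~\ref{cor:exponents}]
Part (a) follows from \eqref{eqn:log-form} and $\kappa^{1/3}\ell^{2/3}\le(\kappa\ell)^{2/3}\le(\log N)^{2/3}$. In part (b) we have $\kappa=k$ and $\ell=o(k)$, so the error in \eqref{eqn:log-form} is $o(k)$. Whenever $k\to\infty$ and $k\Delta^2\to0$, Stirling's formula gives
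\begin{equation}\label{eqn:stirling}
 N(k,\Delta)=e^{o(k)}\,\frac{(16/\Delta^2)^{2k-2}}{((k-1)!)^2}=\Bigl(\frac{16e+o(1)}{k\Delta^2}\Bigr)^{2k-2}.
\end{equation}
This proves (b). In part (c) we have $\ell=O(1)$, $\kappa\le\Delta^{-2}$ and $\log(1/v)=O(\log(e/\Delta))$, and we apply Lemma~\ref{lem:N}(i). In part (d) we have $\cE=\log(2/\Delta^2)$, and we apply parts (i) and (iii) of the same lemma.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:resolution}]
The function $N(k,\cdot)$ decreases continuously from $\infty$ to $1$, so $\Delta_\circ$ is well defined. By Lemma~\ref{lem:N}(i), $\Delta_\circ^2\le4\pi^2/L\to0$. Let $\kappa_\circ$ and $\ell_\circ$ be the values of $\kappa$ and $\ell$ at $\Delta_\circ$. If $\kappa_\circ=k$, Lemma~\ref{lem:N}(ii) gives $\ell_\circ/\kappa_\circ\le L/k^2$. Otherwise $\ell_\circ/\kappa_\circ=\Delta_\circ^2$. In either case $\ell_\circ=o(\kappa_\circ)$.

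Fix $0<\epsilon<1/2$. On $[e^{-\epsilon}\Delta_\circ,e^\epsilon\Delta_\circ]$ the quantities $\kappa$ and $\ell$ stay within a factor $3$ of $\kappa_\circ$ and $\ell_\circ$. The error in \eqref{eqn:log-form} is therefore $o(\kappa_\circ)$ on this interval, while Lemma~\ref{lem:N}(ii) gives
\[
 \log N(k,e^{-\epsilon}\Delta_\circ)\ge L+\epsilon\kappa_\circ/3,\qquad
 \log N(k,e^{\epsilon}\Delta_\circ)\le L-\epsilon\kappa_\circ/3 .
\]
For large $n$ we thus have $n^*>n$ at $e^{-\epsilon}\Delta_\circ$ and $n^*\le n$ at $e^\epsilon\Delta_\circ$. Since $n^*$ is nonincreasing in $\Delta$, it follows that $\Delta_n\sim\Delta_\circ$.

If $k/L\to0$, then $k\Delta_\circ^2\le4\pi^2k/L\to0$, and \eqref{eqn:stirling} gives the first formula. If $k/L\to\infty$, Lemma~\ref{lem:N}(i) gives $\log N(k,a/\sqrt L)\sim4\pi^2L/a^2$ for every fixed $a>0$. Hence $\Delta_\circ\sqrt L\to2\pi$.
\end{proof}

\begin{thebibliography}{99}
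\small
\bibitem{DG} D.~Dacunha-Castelle and \'E.~Gassiat. The estimation of the order of a mixture model. \emph{Bernoulli}, 3:279--299, 1997.

\bibitem{GN} \'E.~Gassiat and Z.~Naulet. Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129, 2026.

\bibitem{GV} W.~Gautschi and R.~S. Varga. Error bounds for Gaussian quadrature of analytic functions. \emph{SIAM J. Numer. Anal.}, 20:1170--1186, 1983.

\bibitem{GS} B.~Gustafsson and H.~S. Shapiro. What is a quadrature domain? In \emph{Quadrature Domains and Their Applications}, pages 1--25. Birkh\"auser, 2005.

\bibitem{HK} P.~Heinrich and J.~Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46:2844--2870, 2018.

\bibitem{Keribin} C.~Keribin. Consistent estimation of the order of mixture models. \emph{Sankhy\=a Ser. A}, 62:49--66, 2000.

\bibitem{Levit} R.~J. Levit. The zeros of the Hahn polynomials. \emph{SIAM Rev.}, 9:191--203, 1967.

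\bibitem{Lindsay} B.~G. Lindsay. Moment matrices: applications in mixtures. \emph{Ann. Statist.}, 17:722--740, 1989.

\bibitem{LZ} X.~Liu and H.~Zhang. Model selection and parameter estimation of one-dimensional Gaussian mixture models. arXiv:2404.12613, 2024.

\bibitem{LZ2} X.~Liu and H.~Zhang. Model selection and parameter estimation for multidimensional Gaussian mixture models with a common covariance matrix. arXiv:2603.19657, 2026.

\bibitem{MWY} Y.~Ma, Y.~Wu and P.~Yang. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

\bibitem{McDiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{Moitra} A.~Moitra. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In \emph{Proceedings of STOC}, 2015.

\bibitem{MV} H.~L. Montgomery and R.~C. Vaughan. Hilbert's inequality. \emph{J. London Math. Soc. (2)}, 8:73--82, 1974.

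\bibitem{Nazarov} F.~L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.}, 5:663--717, 1994.

\bibitem{PS} G.~P\'olya and G.~Szeg\H{o}. \emph{Problems and Theorems in Analysis II}. Springer, 1976.

\bibitem{Qiao} M.~Qiao, G.~Guruganesh, A.~S. Rawat, A.~Dubey and M.~Zaheer. A Fourier approach to mixture learning. In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{RV} O.~Regev and A.~Vijayaraghavan. On learning mixtures of well-separated Gaussians. In \emph{Proceedings of FOCS}, 2017.

\bibitem{Simon} B.~Simon. \emph{Orthogonal Polynomials on the Unit Circle, Part 1: Classical Theory}. American Mathematical Society, 2005.

\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{WY} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48:1981--2007, 2020.
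\end{thebibliography}

\end{document}
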